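# Source Coding with Local Encoders: Necessary and Sufficient Conditions for Joint-Coding Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoders that each see only a few frames can sometimes compress as well as one encoder that sees all of them. The known conditions for this are sufficient ones, proved at small distortion or for special covariances. Converses are difficult because the optimal rate of local coding is unknown and structured codes can beat single-letter schemes. We show that structured codes never help to reach the joint-coding rate. For every finite source, every sequence of encoder views and every distortion level, sequential block codes attain this rate if and only if a single-letter scheme does. We prove the corresponding statement for two encoders that cannot communicate, and for more encoders under a connectivity condition. At small distortion, sequential coding of a positive source is optimal exactly when the source factorizes over the views. Without communication, and under Hamming distortion, views defined by a graph must instead contain whole Markov blankets. For Gaussian sources, one semidefinite condition decides both questions at all distortions.

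## 1 Introduction

A practical encoder sees a short window of a video, or a small part of a sensor field. Its natural benchmark is *joint coding* (JC), in which one encoder sees everything.

Locality is sometimes free. Ma and Ishwar (2011) showed that a delay of $K$ frames attains the JC rate of a $K$-order Gauss–Markov source over an explicit distortion region. Chen, Etezadi and Khisti (2017) obtained a high-resolution result for Gaussian graphical models with overlapping encoders. Cai, Chen and Khisti (2026) introduced Graph-Factored Sequential Coding (GFSC) and proved it JC-optimal for positive finite-alphabet Markov sources at small distortion. They ask what happens beyond that region, and whether other constructions can enlarge it.

The general question is *when locality costs nothing*. An answer must rule out all block codes, and no formula for their optimal rate is known, even for two encoders. Optimizing over auxiliary variables is not enough, since linear codes can outperform every such choice (Körner and Marton, 1979).

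We answer the question without determining the optimal rate. Given the messages of a JC-optimal code, the pixels are almost independent. Revealing all but a small fraction of them therefore says almost nothing new about the rest. We use this freedom to choose a scale at which the code acts on one hidden pixel as a single-letter scheme. Our contributions are the following.

1. We give a single-letter necessary and sufficient condition for JC optimality of sequential coding, for arbitrary finite sources, views and distortions (Theorem 3.4).
2. We do the same for distributed coding with two encoders, and with more encoders under a connectivity condition (Theorem 3.5).
3. We deduce an operational Hammersley–Clifford theorem: sequential encoders must see the factors of the source, and distributed encoders must see its Markov blankets (Theorem 3.6).
4. We determine the entire JC-optimal distortion region of every nonsingular Gaussian source, for every family of views (Theorem 3.7).

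## 2 Preliminaries

### 2.1 Joint coding

Let $X=(X_1,\dots,X_L)\sim p$ take values in a finite set $\mathcal X$, and write $X_S=(X_\ell)_{\ell\in S}$. Each reconstruction $\hat X_\ell$ has a finite alphabet and a distortion function $d_\ell(x,\hat x_\ell)\in[0,\infty)$, which may depend on all of $x$. Logarithms are natural. The JC rate-distortion function is

$$R^{\rm JC}(\mathbf D)=\min\{I(X;\hat X):\ \mathbb E\,d_\ell(X,\hat X_\ell)\le D_\ell\text{ for all }\ell\}.$$

We consider only $\mathbf D$ for which it is finite.

### 2.2 Coding with local encoders

Following Ma and Ishwar, we code $n$ independent copies $X(1),\dots,X(n)$, called *pixels*. We write $X(a{:}b)$ for pixels $a$ through $b$. Fix *views* $S_1,\dots,S_J$ whose union is $[L]$. Views may overlap or repeat. All terminals share randomness $\Omega$, independent of the source.

**Sequential coding (SC).** Encoder $j$ sends $M_j=f_j(X_{S_j}(1{:}n),M^{j-1},\Omega)$. Frame $\ell$ is reconstructed from $(M^{t_\ell},\Omega)$, where $t_\ell\in[J]$ is a prescribed deadline.

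**Distributed coding (DC).** Encoder $j$ sends $M_j=f_j(X_{S_j}(1{:}n),\Omega)$. All frames are reconstructed from $(M^J,\Omega)$.

GFSC with delay $K$ is the sequential system with $S_j=\{j,\dots,\min(j+K,L)\}$ and $t_\ell=\ell$. Repeated views give interactive coding with any fixed number of rounds.

**Definition 2.1 (Operational sum-rate).** Messages are prefix-free, and the rate is their total expected length in nats per pixel. The functions $R^{{\rm SC},o}(\mathbf D)$ and $R^{{\rm DC},o}(\mathbf D)$ are the least limiting rates of code sequences whose expected per-pixel distortions are asymptotically at most $\mathbf D$. A system is *JC-optimal* at $\mathbf D$ if its operational sum-rate equals $R^{\rm JC}(\mathbf D)$.

## 3 Criteria for Joint-Coding Optimality

### 3.1 Single-letter schemes

**Definition 3.1 (Sequential information sum-rate).** $R^{\rm SC}(\mathbf D)$ is the infimum of $I(X;U^J)$ over laws

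$$p(x)\prod_{j=1}^J P(u_j\mid x_{S_j},u^{j-1})\tag{1}$$

and reconstructions $\hat X_\ell=g_\ell(U^{t_\ell})$ that meet $\mathbf D$.

For distributed coding, let $O_j=\bigcup_{i\ne j}S_i$. Join two points $x,x'$ of the support of $p$ if $x_{O_j}=x'_{O_j}$ for some $j$. Let $X_0$ be the connected component that contains $X$. We use the condition

$$X_0\text{ is a function of }X_{S_j}\text{ for every }j.\tag{C}$$

For $J=2$, (C) always holds, and $X_0$ is the Gács–Körner common part. For any $J$, it holds if $p$ is positive and all pairwise intersections of the views coincide. This includes disjoint views.

**Definition 3.2 (Distributed information sum-rate).** $R^{\rm DC}(\mathbf D)$ is the infimum of $I(X;U_0,U^J)$ over laws

$$p(x)\,P(u_0\mid x_0)\prod_{j=1}^J P(u_j\mid x_{S_j},u_0)\tag{2}$$

and reconstructions $\hat X_\ell=g_\ell(U_0,U^J)$ that meet $\mathbf D$.

This is the Berger–Tung scheme with a common component (Wagner, Kelly and Altuğ, 2011).

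**Lemma 3.3 (Standard properties).** *We have $R^{\rm JC}\le R^{{\rm SC},o}\le R^{\rm SC}$ and, under (C), $R^{\rm JC}\le R^{{\rm DC},o}\le R^{\rm DC}$. Each auxiliary variable may be restricted to $|\mathcal X|+L+1$ values. Hence both information functions are lower semicontinuous, and are attained when finite.*

*Proof.* See Appendix A.1.

### 3.2 General sources

**Theorem 3.4 (Sequential coding).** *For every finite source and all views, deadlines and distortions,*

$$R^{{\rm SC},o}(\mathbf D)=R^{\rm JC}(\mathbf D)\iff R^{\rm SC}(\mathbf D)=R^{\rm JC}(\mathbf D).$$

*Proof.* See Appendix A.3.

**Theorem 3.5 (Distributed coding).** *Under (C), and in particular for every finite source with two encoders,*

$$R^{{\rm DC},o}(\mathbf D)=R^{\rm JC}(\mathbf D)\iff R^{\rm DC}(\mathbf D)=R^{\rm JC}(\mathbf D).$$

*Proof.* See Appendix A.4.

**Remark 3.1 (Role of the JC rate).** The operational and information functions differ in general. Let $X_1,X_2$ be uniform bits that disagree with probability $\alpha\in(0,1/2)$. Suppose they are observed separately and $X_1\oplus X_2$ must be recovered. Under (1) or (2), each posterior is supported on a rectangle, which must then be a single point. Both information functions equal $\log2+h_2(\alpha)$, where $h_2$ is binary entropy, whereas Körner–Marton coding achieves $2h_2(\alpha)$. The theorems say that such an improvement can never close a positive gap to $R^{\rm JC}$.

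### 3.3 Markov networks at small distortion

Let $p$ be positive on $\prod_\ell\mathcal X_\ell$, with $|\mathcal X_\ell|\ge2$. Its *Markov network* joins $i$ and $i'$ when $X_i$ and $X_{i'}$ are dependent given the remaining frames. Let $\mathcal N[\ell]$ consist of $\ell$ and its neighbors, which form its *Markov blanket*.

As in Cai, Chen and Khisti, assume here that $d_\ell$ is a function on $\mathcal X_\ell\times\mathcal X_\ell$ that vanishes exactly on the diagonal. Assume also that $t_\ell\ge\max\{j:\ell\in S_j\}$, as is true in GFSC.

**Theorem 3.6 (Operational Hammersley–Clifford theorem).** *There is $\epsilon>0$ such that the following hold for every $\mathbf D\in(0,\epsilon]^L$.*

1. *Sequential coding is JC-optimal if and only if $p(x)=\prod_j\psi_j(x_{S_j})$ for some positive functions $\psi_j$.*
2. *Suppose that the distortions are Hamming and the views are the maximal cliques of some graph on $[L]$. Distributed coding is JC-optimal if and only if every $\mathcal N[\ell]$ is contained in a view.*

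*Proof.* See Appendix B.

**Remark 3.2 (Graphical interpretation).** Sufficiency in part 1 is the construction of Cai, Chen and Khisti, applied to a general hypergraph. Clique-wise auxiliaries first make the frames independent. Each frame is then refined using all auxiliaries adjacent to it. An encoder that cannot read those auxiliaries must recompute them, and so needs the Markov blanket. Part 2 shows that no other code avoids this requirement.

### 3.4 Gaussian sources under MSE

Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and put $\Theta=\Sigma^{-1}$. Take squared-error distortions $D_\ell>0$ and deadlines $t_\ell=J$. Let $E^\star$ be the unique maximizer of $\det E$ subject to $0\prec E\preceq\Sigma$ and $E_{\ell\ell}\le D_\ell$. Then $R^{\rm JC}(\mathbf D)=\frac12\log(\det\Sigma/\det E^\star)$. The precision gained by joint coding is

$$B^\star=(E^\star)^{-1}-\Theta.$$

**Theorem 3.7 (Gaussian criterion).** *For all views and all $\mathbf D$, the following are equivalent.*

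1. *Distributed coding is JC-optimal.*
2. *Sequential coding is JC-optimal.*
3. *$B^\star=\sum_j\Delta_j$, where each $\Delta_j\succeq0$ vanishes outside $S_j\times S_j$.*

*Proof.* See Appendix C.

Thus no fixed number of rounds of interaction enlarges the Gaussian region.

## 4 Examples

**Sliding windows.** Suppose the Markov network joins exactly the frames at distance at most $K$, and $L\ge2K+1$. Theorems 3.6 and 3.7 give the shortest window that is JC-optimal at small distortion.

| Source | Sequential | Distributed |
|---|---|---|
| Positive finite-alphabet, Hamming | $K+1$ | $2K+1$ |
| Gaussian, MSE | $K+1$ | $K+1$ |

The access to earlier messages in GFSC is therefore essential for these finite-alphabet sources.

In the Gaussian case, windows of length $K+1$ suffice without messages whenever $\operatorname{diag}(\mathbf D)\preceq\Sigma$. Indeed, $B^\star=\operatorname{diag}(\mathbf D)^{-1}-\Theta$ is then positive semidefinite and banded, and its Cholesky factorization supplies the $\Delta_j$.

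**Symmetric Gaussian sources.** Let $\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ with $0<\rho<1$. Let the views be all $w$-subsets, where $2\le w<L$, and let $D_\ell=d<1$. Chen et al. (2020, Theorem 2) proved JC optimality for

$$d\le d_c=1-\frac{(L-1)\rho\,(1+(w-1)\rho)}{(L-1)w\rho+(w-1)(1-\rho)}.$$

This threshold is exact. Condition 3 of Theorem 3.7 and Cauchy–Schwarz give $\mathbf 1^\top B^\star\mathbf 1\le w\operatorname{tr}B^\star$. For $d\le1-\rho$,

$$B^\star=\Big(\frac1d-\frac1{1-\rho}\Big)I+c\,\mathbf 1\mathbf 1^\top,\qquad c=\frac{\rho}{(1-\rho)(1+(L-1)\rho)}.$$

The inequality becomes $\frac1d\ge\frac1{1-\rho}+c\,\frac{L-w}{w-1}$, which is $d\le d_c$. For $d>1-\rho$, the matrix $B^\star$ is a positive multiple of $\mathbf 1\mathbf 1^\top$, and the inequality fails.

## 5 Related work

**Local and delayed coding.** The three papers discussed in the introduction are the closest predecessors. Yang, Zheng and He (2014) separated predictive from causal video coding for certain non-Markov sources. Xie et al. (2020) computed the high-resolution Gaussian rate loss for at most three frames. A recent preprint (arXiv:2612.09050) proves tightness of the Berger–Tung bound at low distortion for a broad class of two-terminal problems. That result determines the rate in a restricted regime. Ours decides, at every distortion, whether the rate equals $R^{\rm JC}$.

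**Proof techniques.** Ahlswede (1985) solved multiple description coding in the case of no excess rate, and our results are of the same kind. Conditioning on some coordinates to decouple the others is the wringing method of Dueck (1981) and Ahlswede, also known as pinning (Montanari, 2008). Lemma A.2 is a form of the erasure area theorem (Ashikhmin, Kramer and ten Brink, 2004). Side information that makes the encoders independent appears in Wagner and Anantharam (2008), and the form used here is familiar from parallel repetition (Raz, 1998). The comparison with linear estimation in Appendix C follows Wang, Chen and Wu (2010). The new step is to compare widely separated amounts of revealed information, which produces the Markov chains that the usual auxiliaries lack.

## 6 Conclusion

JC optimality has a finite-dimensional criterion in systems whose optimal rate remains unknown. At small distortion, the criterion reduces to factorization for sequential encoders and to Markov blankets for distributed encoders. For Gaussian sources it is a semidefinite decomposition. Appendix D states what remains open.

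## A Finite-alphabet sources under general distortion

### A.1 Standard properties

We use two published results.

**Channel simulation** (Li and El Gamal, 2018). Suppose the encoder knows $(A,C)$, the decoder knows $C$, and they share randomness. They can generate $U$ with any prescribed law $P_{U|A,C}$ using a prefix-free message of expected length $I+O(\log(I+2))$, where $I=I(A;U|C)$. The output is a function of $A$, $C$ and the shared randomness.

**Berger–Tung coding** (Berger, 1978; Tung, 1978). Suppose the $U_j$ are generated independently from $(X_{S_j},C)$, where $(X,C)$ is memoryless and all terminals know $C$. Each encoder can map its observation to a codeword so that, with probability tending to one, the codewords are jointly typical with the source and are recovered at sum-rate $I(X;U^J|C)+o(1)$. The rate and distortion conclusions also hold for Gaussian test channels under MSE.

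*Proof of Lemma 3.3.* For (1), simulate $n$ copies of each stage in turn. The rates sum to $\sum_jI(X_{S_j};U_j|U^{j-1})=I(X;U^J)$. For (2), all encoders simulate the same $U_0(1{:}n)$ from $X_0(1{:}n)$, and one of them transmits it. Berger–Tung coding with $C=U_0$ completes the scheme. The lower bounds hold because a joint encoder can run any local code.

For the cardinality bound, fix a stage $j$ of (1) and a history $u^{j-1}$. Reweight the values of $U_j$, keeping the posterior of $X$ and all later stages fixed for each value. We preserve the conditional law of $X$, the conditional contribution to $H(X|U^J)$, and the $L$ conditional distortions. By Carathéodory's theorem, $|\mathcal X|+L+1$ values suffice. The form (1) is retained. Do this for $j=1,\dots,J$. For (2), treat $U_0$ first, and then each $U_j$ given each $u_0$. Compactness gives the last assertion. ∎

Put $h=\log|\mathcal X|$.

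**Lemma A.1 (Approximate schemes suffice).** *Suppose that for every $\gamma>0$ there are laws $P,P'$ of $(X,U,\hat X)$, both with $X\sim p$, such that:*

- *$P'$ is a scheme of the form (1), with randomized decoders allowed;*
- *$D(P\|P')\le\gamma$;*
- *under $P$, $I(X;U)\le R+\gamma$ and the distortions are at most $\mathbf D+\gamma$.*

*Then $R^{\rm SC}(\mathbf D)\le R$. The same holds for (2) and $R^{\rm DC}$.*

*Proof.* By Pinsker's inequality, the laws can be coupled to disagree with probability $\tau\le\sqrt{\gamma/2}$. The distortions differ by $O(\tau)$. Conditioning on the indicator of disagreement shows that the two values of $H(X|U)$ differ by at most $\tau h+h_2(\tau)$, whatever the alphabet of $U$. Each randomized decoder can be replaced by a deterministic Bayes decoder. Let $\gamma\to0$ and use lower semicontinuity. ∎

### A.2 Revealing pixels

List the pixels in a uniformly random order, and include this order in $\Omega$. From now on, $X(k)$ is the pixel in position $k$. These pixels are still i.i.d. and independent of $\Omega$. **All information quantities for a code are conditioned on $\Omega$.** They are then invariant under permutations of the positions.

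Write $M=M^J$ and

$$\delta=\tfrac1nH(M)-I(X(1);M).$$

**Lemma A.2 (Effect of revealing pixels).** *We have $\delta\ge0$ and, for $1\le m\le n$,*

$$I\big(X(1);M,X(m{+}1{:}n)\big)\le I(X(1);M)+n\delta/m.$$

*Along a JC-optimal code sequence, $\delta\to0$ and $I(X(1);M)\to R^{\rm JC}(\mathbf D)$.*

*Proof.* Call the left side $a_m$. It is nonincreasing in $m$, and $a_n=I(X(1);M)$. The chain rule and symmetry give $\sum_sa_s=H(M)$. Hence $0\le m(a_m-a_n)\le\sum_s(a_s-a_n)=n\delta$.

The pair $(X(1),\hat X(1))$ has the average distortions of the code. By data processing and lower semicontinuity, $\liminf a_n\ge R^{\rm JC}(\mathbf D)$. Since $H(M)/n$ is at most the rate, the last claim follows. ∎

We select scales using two facts about a nondecreasing function $\varphi:\{1,\dots,r\}\to[0,\bar\varphi]$.

- **(F1)** If $\Lambda^N$ divides $r$, some $m\in\{r\Lambda^{-a}:0\le a<N\}$ satisfies $\varphi(m)-\varphi(m/\Lambda)\le\bar\varphi/N$. This follows by telescoping.
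- **(F2)** If $m'\le m$, then $\sum_{s\le m}\varphi(s)\ge m\varphi(m')-m'\bar\varphi$.

By concatenating independent uses of a code, we may assume that $n$ is divisible by any prescribed integer.

### A.3 Joint-coding optimality for sequential coding

*Proof of Theorem 3.4.* Lemma 3.3 gives one implication. For the other, take a JC-optimal code sequence and fix $N\ge2$ with $N^N\mid n$.

**Step 1. Comparing two scales.** Define

$$b_{j,i}(m)=H\big(X(1)\mid X_{S_j}(1),M^i,X(m{+}1{:}n)\big).$$

This is nondecreasing in $m$ and lies in $[0,h]$. The failure of the $j$-th Markov condition at scale $m$ is

$$c_j(m)=b_{j,j-1}(m)-b_{j,j}(m)=I\big(X(1);M_j\mid X_{S_j}(1),M^{j-1},X(m{+}1{:}n)\big).$$

Let $1\le m'<m$ and $C=(X_{S_j}(m'{+}1{:}m),X(m{+}1{:}n))$. Given $(M^{j-1},C)$, the message $M_j$ is determined by the first $m'$ pixels. Therefore

$$m'h\ge H\big(X(m'{+}1{:}m)\mid M^{j-1},C\big)-H\big(X(m'{+}1{:}m)\mid M^j,C\big).$$

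Expand both terms by the chain rule. In the first, condition each pixel on every other pixel beyond position $m'$. This bounds it below by $(m-m')\,b_{j,j-1}(m'+1)$, and so by $(m-m')\,b_{j,j-1}(m')$. Dropping conditioning bounds the second above by $(m-m')\,b_{j,j}(m)$. Hence

$$c_j(m)\le b_{j,j-1}(m)-b_{j,j-1}(m')+\frac{m'h}{m-m'}.\tag{3}$$

**Step 2. One scale for all stages.** Apply (F1) to $\sum_jb_{j,j-1}$ with $\Lambda=N$, and use (3) with $m'=m/N$. We obtain $m\ge n/N^N$ such that

$$\sum_jc_j(m)\le\frac{Jh}N+\frac{Jh}{N-1}\le\frac{3Jh}N.$$

**Step 3. The single-letter scheme.** Put $X=X(1)$ and $Q=(\Omega,X(m{+}1{:}n))$. These are independent. Let $P$ be the law of $(X,Q,M)$, and let

$$P'=P_X\,P_Q\prod_jP_{M_j|X_{S_j},M^{j-1},Q}.$$

With $U_1=(Q,M_1)$ and $U_j=M_j$ for $j\ge2$, the law $P'$ has the form (1). Use the code's decoders for pixel 1 under both laws. They respect the deadlines, and under $P$ they have the code's distortions. The chain rule and Lemma A.2 give

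$$D(P\|P')=\sum_jc_j(m)\le\frac{3Jh}N,\qquad I_P(X;U^J)\le I(X(1);M)+N^N\delta.$$

First choose $N$ large, and then a code far along the sequence. Lemma A.1 gives $R^{\rm SC}(\mathbf D)\le R^{\rm JC}(\mathbf D)$. ∎

### A.4 Joint-coding optimality for distributed coding

The messages themselves need not be close to conditionally independent. We replace them by finite summaries, and obtain $U_0$ by revealing the summaries of other pixels.

*Proof of Theorem 3.5.* Lemma 3.3 again gives one implication. Take a JC-optimal code sequence and fix $\varepsilon>0$. Partition the probability simplex on $\mathcal X$ into $v$ convex cells, on each of which entropy varies by at most $\varepsilon$. Put $h'=h+J\log v$. Choose $N\ge2$ with $h'/N\le\varepsilon$, put $\Lambda=N^{N+1}$, and assume $\Lambda^N\mid n$.

**Step 1. Finite summaries.** Let $e_j(m)=H(X(1)\mid M_j,X(m{+}1{:}n))$ and $e=\sum_je_j$. By (F1), there is $m_0\ge n/\Lambda^{N-1}$, divisible by $\Lambda$, with

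$$e(m_0)-e(m_0/\Lambda)\le J\varepsilon.\tag{4}$$

For $k\le m_0$, let $V_j(k)$ be the cell containing the posterior of $X(k)$ given $(\Omega,M_j,X(m_0{+}1{:}n))$. By convexity of the cells,

$$H(X(k)\mid V_j(k))\le e_j(m_0)+\varepsilon.\tag{5}$$

Write $V(k)=(V_j(k))_j$ and $T(k)=(X(k),V(k))$. Permuting the first $m_0$ positions merely permutes these tuples.

**Step 2. Decoupling the encoders.** Put $m_1=m_0/N$. Split the positions $m_1+1,\dots,m_0$ into sets $A_1,\dots,A_J$ whose sizes differ by at most one. Let $Q$ consist of $\Omega$, the pixels $X(m_0{+}1{:}n)$, and the observations $X_{O_j}(A_j)$ for all $j$.

Given $Q$, the blocks $X(1{:}m_1),X(A_1),\dots,X(A_J)$ are independent. For $i\ne j$, everything that encoder $j$ sees on $A_i$ is part of $Q$. It follows that

$$P_{M|X(1:m_1),Q}=\prod_jP_{M_j|X_{S_j}(1:m_1),Q}.\tag{6}$$

Each $V_j(k)$ is a function of $(M_j,Q)$.

**Step 3. Pinning.** Let $f(m)=H(T(1)\mid Q,T(m{+}1{:}m_1))\le h'$. By (F1) with ratio $N$, there is $m\le m_1$ with

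$$m/N\ge m_0/\Lambda,\qquad f(m)-f(m/N)\le\varepsilon.$$

Put $F=\{1,\dots,m\}$ and $W=(Q,T(m{+}1{:}m_1))$. The chain rule, symmetry and (F2) give

$$H(T(F)\mid W)=\sum_{s\le m}f(s)\ge m\big(H(T(1)\mid W)-2\varepsilon\big).$$

Thus, given $W$, the average divergence of the law of $T(F)$ from the product of its marginals is at most $2\varepsilon m$. By data processing, every sub-tuple $T'$ of $T$ satisfies

$$m\big(H(T'(1)\mid W)-2\varepsilon\big)\le H(T'(F)\mid W)\le mH(T'(1)\mid W).\tag{7}$$

From now on, write $X,V,\hat X$ for $X(1),V(1),\hat X(1)$. We take $U_0=W$ and $U_j=V_j$.

**Step 4. The summaries are generated locally.** Conditioning on a separate function of each message preserves the product form (6). Hence

$$I\big(V_j(F);X(F),V^{j-1}(F)\mid X_{S_j}(F),W\big)=0.$$

Expand this into four entropies and apply (7):

$$I(V_j;X,V^{j-1}\mid X_{S_j},W)\le4\varepsilon.\tag{8}$$

**Step 5. The variable $W$ depends only on $X_0$.** Write $W=(C,Y)$, where $C=(Q,X(m{+}1{:}m_1))$ and $Y=V(m{+}1{:}m_1)$. Then $C$ is independent of $X$, and $H(Y)\le m_1h'$.

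Given $(C,X_{O_j}(1))$, the pixels at positions $A_j\cup\{1\}$ are independent. Their mutual informations with $Y$ therefore sum to at most $H(Y)$, and by symmetry they are equal. There are at least $m_0/(2J)$ of these pixels, so

$$I(X;W\mid X_{O_j})\le2Jm_1h'/m_0\le2J\varepsilon.\tag{9}$$

For a law $\pi$ on the support of $p$, put

$$\Phi_j(\pi)=D(\pi\|p)-D(\pi_{X_{O_j}}\|p_{X_{O_j}}),\qquad\Phi_0(\pi)=D(\pi\|p)-D(\pi_{X_0}\|p_{X_0}).$$

These functions are continuous and nonnegative. If $\Phi_j(\pi)=0$ for all $j\ge1$, then $\pi/p$ is a function of each $x_{O_j}$. It is then constant on connected components, and so $\Phi_0(\pi)=0$.

By compactness, for each $\gamma>0$ there is a constant $c_\gamma$ with $\Phi_0\le\gamma+c_\gamma\sum_{j\ge1}\Phi_j$. Average over $\pi=P_{X|W}$ and use (9):

$$I(X;W\mid X_0)\le\omega(\varepsilon).\tag{10}$$

Here $\omega$ depends only on $p$ and the views, and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

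**Step 6. The summaries suffice for decoding.** Since $Y$ is a function of $(M,C)$, and the messages are independent given $(X(F),C)$,

$$I(X(F);M\mid V(F),W)\le I(X(F);M\mid V(F),C)\le\sum_jI(X(F);M_j\mid V_j(F),C).$$

The $j$-th summand equals $H(X(F)|V_j(F),C)-H(X(F)|M_j,C)$. By (5), its first term is at most $m(e_j(m_0)+\varepsilon)$. Its second term is at least $\sum_{s\le m}e_j(s)$, because $C$ is a function of $(\Omega,X(m{+}1{:}n))$. By (F2) and (4), the sum over $j$ is at most

$$m\big(e(m_0)+J\varepsilon-e(m/N)+Jh/N\big)\le3J\varepsilon m.$$

On the other hand, (7) gives $H(X(F)|V(F),W)\ge m(H(X|V,W)-2\varepsilon)$, while $H(X(F)|M,W)\le mH(X|M,W)$. Consequently,

$$I(X;\hat X\mid V,W)\le I(X;M\mid V,W)\le(3J+2)\varepsilon.\tag{11}$$

**Step 7. The single-letter scheme.** Let $P$ be the law of $(X,W,V,\hat X)$, and let

$$P'=P_X\,P_{W|X_0}\Big(\prod_jP_{V_j|X_{S_j},W}\Big)P_{\hat X|V,W}.$$

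This has the form (2). The chain rule, (8), (10) and (11) give $D(P\|P')\le\omega(\varepsilon)+(7J+2)\varepsilon$.

The pair $(W,V)$ is a function of $(\Omega,M,X(m{+}1{:}n))$, and $n/m\le\Lambda^N$. By Lemma A.2,

$$I_P(X;W,V)\le I(X(1);M)+\Lambda^N\delta.$$

The constant $\Lambda^N$ does not depend on the code. First choose $\varepsilon$ small, and then a code far along the sequence. Lemma A.1 gives $R^{\rm DC}(\mathbf D)\le R^{\rm JC}(\mathbf D)$. ∎

## B Markov networks at small distortion

Let $R_\ell$ be the rate-distortion function of $X_\ell$.

**Lemma B.1 (Optimal posteriors).** *For all sufficiently small $\mathbf D>0$,*

$$R^{\rm JC}(\mathbf D)=H(X)-\sum_\ell\big(H(X_\ell)-R_\ell(D_\ell)\big).\tag{12}$$

*Suppose $I(X;U)=R^{\rm JC}(\mathbf D)$ and the reconstructions $g_\ell(U)$ meet $\mathbf D$. Then, whenever $P(u)>0$,*

$$P(x\mid u)=\prod_\ell\alpha_\ell(x_\ell)\,e^{-\lambda_\ell d_\ell(x_\ell,g_\ell(u))},\tag{13}$$

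*where $\alpha_\ell>0$ and $0<\lambda_\ell<\infty$.*

*Proof.* Formula (12) is the Shannon lower bound, whose tightness is also proved by Cai, Chen and Khisti. The bound follows from

$$H(X|U)\le\sum_\ell H(X_\ell|U)\le\sum_\ell H(X_\ell|g_\ell(U))\le\sum_\ell\big(H(X_\ell)-R_\ell(D_\ell)\big).\tag{14}$$

Let $T_\ell(x_\ell|y)$ be an optimal backward channel for $X_\ell$. As $D_\ell\to0$, the error probability tends to zero, so $T_\ell\to I$. For small $\mathbf D$, the vector $(\bigotimes_\ell T_\ell)^{-1}p$ is therefore a probability distribution. Using it as the reconstruction law, with backward channel $\bigotimes_\ell T_\ell$, attains (12).

Equality in (14) forces $P(x|u)$ to be a product of optimal marginal backward channels. Such a channel has the exponential form in (13), with $-\lambda_\ell$ a slope of $R_\ell$ at $D_\ell$ (Berger, 1971, Chapter 2). The slope is finite because $D_\ell>0$, and nonzero because $R_\ell(D_\ell)>0$. ∎

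*Proof of Theorem 3.6.*

**Part 1. Necessity.** By Theorem 3.4 and Lemma 3.3, some scheme (1) attains $R^{\rm JC}(\mathbf D)$. Fix $u$ with $P(u)>0$. By (13),

$$p(x)\prod_jP(u_j\mid x_{S_j},u^{j-1})$$

is a positive product of single-frame functions. Every frame lies in a view, so $p$ factorizes over the views.

**Part 1. Sufficiency.** Write each factor as a finite sum

$$\psi_j(x_{S_j})=\sum_z\prod_{\ell\in S_j}\phi_{j\ell}(x_\ell,z),\qquad\phi_{j\ell}>0.$$

To obtain this, write $\psi_j=G(G^{-1}\psi_j)$, where $G$ is a tensor product of positive matrices so close to the identity that $G^{-1}\psi_j>0$.

Encoder $j$ independently draws $Z_j=z$ with probability $\prod_\ell\phi_{j\ell}(x_\ell,z)/\psi_j(x_{S_j})$. Then

$$P(x\mid z^J)=\prod_\ell\mu_\ell(x_\ell\mid z^J),\qquad\mu_\ell(x_\ell\mid z^J)\propto\prod_{j:\,\ell\in S_j}\phi_{j\ell}(x_\ell,z_j).$$

The finitely many laws $\mu_\ell(\cdot|z^J)$ are positive and do not depend on $\mathbf D$. For small $\mathbf D$, each $\nu_\ell(\cdot|z^J)=T_\ell^{-1}\mu_\ell(\cdot|z^J)$ is thus a probability distribution.

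The last encoder that sees frame $\ell$ knows every $Z_j$ with $\ell\in S_j$. It draws $\hat X_\ell=y$ with probability

$$\nu_\ell(y\mid z^J)\,T_\ell(x_\ell\mid y)\big/\mu_\ell(x_\ell\mid z^J)$$

and appends it to its auxiliary variable. This scheme has the form (1), meets the deadlines, and has posterior $\prod_\ell T_\ell(x_\ell|\hat x_\ell)$. Since $T_\ell$ is invertible, $(X_\ell,\hat X_\ell)$ has the optimal marginal law. Equality therefore holds in (14).

**Part 2. Sufficiency.** By the Hammersley–Clifford theorem, $p$ factorizes over the cliques $c$ of its Markov network. Construct $Z=(Z_c)_c$ and $\hat X$ as above for this factorization. Every clique lies in a view, so Berger–Tung coding conveys the $Z_c$-codewords at sum-rate $I(X;Z)+o(1)$.

The $Z_c$-codeword is a function of $X_c(1{:}n)$. An encoder that sees $\mathcal N[\ell]$ can therefore compute it for every $c\ni\ell$. By the conditional covering lemma, that encoder can then describe $\hat X_\ell$ at rate $I(X_\ell;\hat X_\ell|Z)+o(1)$. The pairs $(X_\ell,\hat X_\ell)$ are independent given $Z$, so the total rate tends to $I(X;Z,\hat X)=R^{\rm JC}(\mathbf D)$.

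**Part 2. Necessity.** Suppose that no view contains both $i$ and $i'$. We show that $\mathcal N[i]\cap\mathcal N[i']=\varnothing$.

Merge the encoders into two, with views $[L]\setminus\{i'\}$ and $[L]\setminus\{i\}$. The merged system is JC-optimal. Theorem 3.5 gives an optimal scheme (2), in which $X_0$ consists of all frames except $i$ and $i'$.

Fix $u_0$ of positive probability. By (13), every triple of positive probability has a positive posterior. Hence $P(u_0|x_0)>0$ for all $x$, and each possible value $u_j$ has $P(u_j|x,u_0)>0$ for all $x$. In particular, every pair of possible values $(u_1,u_2)$ occurs. For Hamming distortion, (13) reads

$$p(x)P(u_0|x_0)P(u_1|x,u_0)P(u_2|x,u_0)=c(u_1,u_2)\prod_\ell\alpha_\ell(x_\ell)\,e^{\lambda_\ell\mathbf 1\{x_\ell=g_\ell(u_1,u_2)\}}.\tag{15}$$

Take logarithms and form the double difference over $u_1,u_1'$ and $u_2,u_2'$. The left side vanishes. The term of each frame on the right must then be constant in $x_\ell$. It sums to zero over $x_\ell$, so it vanishes. Thus, as multisets,

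$$\{g_\ell(u_1,u_2),\,g_\ell(u_1',u_2')\}=\{g_\ell(u_1',u_2),\,g_\ell(u_1,u_2')\}.\tag{16}$$

If $g_\ell(u_1,u_2)\ne g_\ell(u_1',u_2)$ for some arguments, (16) shows that $g_\ell(u_1,\cdot)$ is constant. A second use of (16) shows that every $g_\ell(u_1'',\cdot)$ is constant. So each $g_\ell$ depends on at most one of its arguments.

Changing $u_2$ multiplies (15) by a factor free of $x_i$, so $g_i$ does not depend on $u_2$. Similarly, $g_{i'}$ does not depend on $u_1$. We can therefore choose a set $A$ containing $i$ but not $i'$, such that $g_\ell$ depends only on $u_1$ for $\ell\in A$ and only on $u_2$ for $\ell\notin A$.

By (15), the ratio $P(u_1|x,u_0)/P(u_1'|x,u_0)$ depends only on $x_A$. Summing over $u_1$ shows that $P(u_1'|x,u_0)$ does too. Likewise, $P(u_2|x,u_0)$ depends only on $x_{A^c}$. Now (15) gives

$$p(x)=\frac{\chi(x_A)\,\chi'(x_{A^c})}{P(u_0\mid x_0)}$$

for positive functions $\chi,\chi'$. The denominator involves neither $x_i$ nor $x_{i'}$. Hence $\mathcal N[i]\subseteq A$ and $\mathcal N[i']\subseteq A^c$, as claimed.

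Any two members $i,i'$ of $\mathcal N[\ell]$ satisfy $\ell\in\mathcal N[i]\cap\mathcal N[i']$, and so must share a view. Since the views are the maximal cliques of a graph, one of them contains $\mathcal N[\ell]$. ∎

## C Gaussian sources under MSE distortion

*Proof of Theorem 3.7.* Condition 1 implies condition 2, since distributed codes are sequential codes. Under condition 3, take $U_j=\Delta_j^{1/2}X+N_j$ with independent standard Gaussian noises. Each $U_j$ uses only $X_{S_j}$, and the error covariance is $(\Theta+\sum_j\Delta_j)^{-1}=E^\star$. Berger–Tung coding then gives condition 1.

It remains to deduce condition 3 from a JC-optimal sequence of sequential codes. Gaussian side information now replaces revealed pixels. We condition on $\Omega$ throughout, use the superscript $n$ for blocks, and write $h(\cdot)$ for differential entropy. For a matrix $A$, the principal submatrix on $S$ is $[A]_S$.

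**Step 1. The precision carried by the messages.** For diagonal $\Gamma\succeq0$, let $Z_\Gamma(k)=\Gamma^{1/2}X(k)+N(k)$ with independent standard noise. Define

$$E_j(\Gamma)=\frac1n\sum_k\mathbb E\operatorname{Cov}\big(X(k)\mid M^j,Z_\Gamma^n\big),\qquad B_j(\Gamma)=E_j(\Gamma)^{-1}-\Theta-\Gamma.$$

The inverse exists because $H(M)<\infty$. We have $B_0(\Gamma)=0$, and $B_j(\Gamma)$ is nondecreasing in $j$.

It is also nondecreasing in $\Gamma$. Observing $Z_{\Gamma+\Gamma'}$ is statistically equivalent to observing $Z_\Gamma$ and $Z_{\Gamma'}$ with independent noises. Use the second observation to estimate linearly the error left by $(M^j,Z_\Gamma^n)$, with the same linear map for every pixel. This gives $E_j(\Gamma+\Gamma')\preceq(E_j(\Gamma)^{-1}+\Gamma')^{-1}$, which is the claim.

**Step 2. Consequences of JC optimality.** Put $E=E_J(0)$ and

$$\delta=\tfrac12\log\det(2\pi eE)-\tfrac1nh(X^n\mid M)\ge0.$$

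Then $H(M)/n=\frac12\log(\det\Sigma/\det E)+\delta$. Uniqueness of $E^\star$ implies $E\to E^\star$ and $\delta\to0$.

Let $\xi(k)=X(k)-\mathbb E[X(k)|M]$ and $\zeta(k)=\Gamma^{1/2}\xi(k)+N(k)$. For $S\subseteq[L]$,

$$h(X^n|M)+h(N^n)=h(\zeta^n|M)+h(\xi_S^n|\zeta^n,M)+h(\xi_{S^c}^n|\xi_S^n,\zeta^n,M).$$

Compare this with the case in which $\xi^n$ is i.i.d. $\mathcal N(0,E)$ and independent of $M$. By the Gaussian maximum-entropy bound, each term on the right is at most its Gaussian value. The three deficits sum to $n\delta$, so the middle one is at most $n\delta$. That is,

$$\tfrac1nh(X_S^n\mid Z_\Gamma^n,M)\ge\tfrac12\log\det\big(2\pi e\,[(E^{-1}+\Gamma)^{-1}]_S\big)-\delta.\tag{17}$$

Taking $S=[L]$ gives $\det E_J(\Gamma)\ge e^{-2\delta}\det(E^{-1}+\Gamma)^{-1}$. Step 1 gives $E_J(\Gamma)\preceq(E^{-1}+\Gamma)^{-1}$. Hence $B_J(\Gamma)\to B^\star$ for every fixed $\Gamma$.

Pass to a subsequence along which $B_j(\gamma I)\to B_j^\gamma$ for every $j$ and every integer $\gamma\ge1$. These limits increase with $\gamma$ and are bounded by $B^\star$. They therefore converge to matrices

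$$0=B_0^\infty\preceq B_1^\infty\preceq\dots\preceq B_J^\infty=B^\star.$$

Set $\Delta_j=B_j^\infty-B_{j-1}^\infty\succeq0$. These matrices sum to $B^\star$.

**Step 3. Each increment is local.** Fix $j$, put $S=S_j$, and assume $S\ne[L]$. For integers $\gamma\ge1$ and $\kappa\ge2\gamma$, and for $s\in[\gamma,2\gamma]$, let

$$\Gamma_s=\kappa I_S\oplus sI_{S^c},\qquad\Psi(s)=\tfrac1nH(M_j\mid M^{j-1},Z_{\Gamma_s}^n)\ge0.$$

The message $M_j$ is a function of $(X_S^n,M^{j-1})$. By (17),

$$\Psi(\gamma)\le\tfrac1nI(X_S^n;M\mid Z_{\Gamma_\gamma}^n)\le\frac12\log\frac{\det[(\Theta+\Gamma_\gamma)^{-1}]_S}{\det[(E^{-1}+\Gamma_\gamma)^{-1}]_S}+\delta.\tag{18}$$

Take the limit along the codes, and then let $\kappa\to\infty$. Both submatrices become $\kappa^{-1}(I+O(1/\kappa))$, so the right side tends to zero.

We also have

$$n\Psi(s)=H(M_j|M^{j-1})-I(X^n;Z_{\Gamma_s}^n|M^{j-1})+I(X^n;Z_{\Gamma_s}^n|M^j).$$

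The I-MMSE identity (Guo, Shamai and Verdú, 2005) states that $\frac d{ds}I(Y;\sqrt sY+N)$ is half the minimum mean-square error, for any vector $Y$ of finite variance. Apply it to $X_{S^c}^n$, conditionally on the messages and the $S$-coordinates of $Z_{\Gamma_s}^n$:

$$\Psi(\gamma)\ge\Psi(\gamma)-\Psi(2\gamma)=\frac12\int_\gamma^{2\gamma}\operatorname{tr}\big[E_{j-1}(\Gamma_s)-E_j(\Gamma_s)\big]_{S^c}\,ds.\tag{19}$$

Since $\gamma I\preceq\Gamma_s\preceq\kappa I$, Step 1 gives

$$E_{j-1}(\Gamma_s)\succeq(\Theta+\Gamma_s+B_{j-1}(\kappa I))^{-1},\qquad E_j(\Gamma_s)\preceq(\Theta+\Gamma_s+B_j(\gamma I))^{-1}.$$

Insert these bounds in (19) and take the same two limits as in (18). The Schur complement formula yields

$$\int_\gamma^{2\gamma}\operatorname{tr}\Big\{\big(sI+[\Theta+B_{j-1}^\infty]_{S^c}\big)^{-1}-\big(sI+[\Theta+B_j^\gamma]_{S^c}\big)^{-1}\Big\}\,ds\le0.$$

The integrand is $s^{-2}\operatorname{tr}[B_j^\gamma-B_{j-1}^\infty]_{S^c}+O(s^{-3})$, uniformly in $\gamma$. Multiply by $2\gamma$ and let $\gamma\to\infty$ to obtain $\operatorname{tr}[\Delta_j]_{S^c}\le0$. Since $\Delta_j\succeq0$, its rows and columns outside $S$ vanish. ∎

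## D Limitations

First, the theorems decide whether the rate loss is zero, but do not determine its size when it is positive.

Second, the number of stages is fixed as the block length grows. The scale selection in Appendix A.3 does not cover an unbounded number of rounds.

Finally, finite-alphabet distributed coding with three or more encoders is characterized at all distortions only under (C). Theorem 3.6 does not need (C), but its distributed part concerns small Hamming distortions and views defined by a graph. A criterion for the remaining distributed systems is open.
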